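# The complexity of set-partitioning bounds for vehicle routing with independent demands or few demand scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch-and-price algorithms for the capacitated vehicle routing problem with stochastic demands (CVRPSD) relax the elementarity of routes in order to price them efficiently. This is known to fail when demands are given by correlated scenarios. We show that correlation is not needed. Consider any relaxation between elementary routes and q-routes that has exact costs on elementary routes and nonnegative recourse costs on the others. We prove that pricing and computing the LP bound are both strongly NP-hard for independent two-point demands, with two vehicles in the Manhattan plane. With a fixed number $S$ of equally likely integer scenarios and capacity $Q$, q-routes can be priced in $O(n^2Q^S)$ operations, and under the Strong Exponential Time Hypothesis no such relaxation lowers the exponent $S$. Finally, when all q-routes are charged their exact cost, both problems are strongly NP-hard for i.i.d. demands from any fixed distribution with positive rational mean and finite nonzero variance. This settles a question of Fukasawa and Gunter on normal demands.

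## 1 Introduction

In the capacitated vehicle routing problem with stochastic demands (CVRPSD), routes are planned before the customer demands are known. A vehicle that runs out of goods must make an extra trip to the depot, and the objective is the expected total distance.

Exact methods fall into two families. Integer L-shaped algorithms go back to Gendreau et al. [1995]; see Legault et al. [2025] and Ota and Fukasawa [2026] for recent developments. Branch-and-price algorithms were introduced by Christiansen and Lysgaard [2007] and developed further by Gauvin et al. [2014] and Florio et al. [2020]. They solve the LP relaxation of a set-partitioning formulation by column generation. Pricing elementary routes is strongly NP-hard already for deterministic demands [Spliet, 2023]. One therefore usually allows repeated visits, as in q-routes [Christofides et al., 1981] or ng-routes [Baldacci et al., 2011], to obtain pseudo-polynomial pricing.

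Fukasawa and Gunter [2023] proved that pricing q-routes at their exact expected cost is strongly NP-hard when demands are given by scenarios. For independent normal demands they obtained a weaker result, which assumes unit-cost arithmetic and does not bound the edge costs, and they asked whether that case is strongly NP-hard. Both reductions exploit the cost of repeated visits. Ota and Fukasawa [2025] removed this dependence in the scenario case. They proved strong NP-hardness of pricing for any route relaxation and any approximate recourse cost satisfying mild assumptions, even when the dual values come from a restricted master problem.

These results leave open the possibility that independence is enough for some relaxation to be tractable. Indeed, the algorithm of Christiansen and Lysgaard [2007] is pseudo-polynomial and exact on elementary routes for independent Poisson demands. They also leave open how the running time must grow with the number of scenarios.

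Our main contribution is to rule out this possibility. We work with *admissible* models, a class that includes q-routes and ng-routes, with either detour-to-depot recourse or optimal restocking. For every admissible model, pricing and computing the LP bound are strongly NP-hard when the demands are independent and take at most two values each (Theorem 1 and Corollary 1). This holds with two vehicles and Manhattan distances. The scenario problem is likewise hard when the scenarios make any $k$ demands independent, for each fixed $k$ (Corollary 2).

Secondly, for a fixed number $S$ of equally likely integer scenarios, we show that the best possible dependence on the capacity is $Q^S$. The lower bound assumes the Strong Exponential Time Hypothesis (SETH) and holds for every admissible model (Theorem 2).

Thirdly, we answer the question of Fukasawa and Gunter. With exact costs on all routes, strong NP-hardness holds for i.i.d. demands from *every* fixed distribution with positive rational mean and finite nonzero variance. In that setting it is NP-hard even to approximate the LP bound within some constant factor (Theorem 3).

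A few remarks clarify the scope of these results. The idea of treating all relaxations at once is due to Ota and Fukasawa [2025], although we formulate our own assumptions. Unlike them, we do not require the dual values to come from a restricted master problem. We prove instead that the LP bound itself is hard to compute, by column generation or any other method.

Next, the gap in Theorem 1 is inverse polynomial, so that theorem does not exclude approximation schemes. It is also unrelated to the #P-hardness of evaluating overflow probabilities with large numbers [Kleinberg et al., 2000]: our demands are small integers, and a given route is easy to evaluate by convolution.

Finally, Theorem 3 needs exact costs on non-elementary routes. If repeated visits are treated as independent customers, the failure probabilities for i.i.d. demands depend only on the position in the route, and dynamic programming applies.

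Section 2 defines the problems. Section 3 explains how independent demands can interact. Section 4 contains the results and their proofs.

## 2 Problem Definition & Model Formulation

We use the model of Fukasawa and Gunter [2023]. There is a depot $0$, a set of customers $V_+=\{1,\dots,n\}$, and $t$ vehicles of capacity $Q$. Customer $i$ has a random demand $\xi_i$ with positive mean. Unless stated otherwise, the travel costs $d_{ij}$ are nonnegative and symmetric and satisfy the triangle inequality. Two customers may share a location. We write $\xi(L)=\sum_{i\in L}\xi_i$.

A *q-route* is a walk $r=(0,v_1,\dots,v_k,0)$ with $v_j\in V_+$ and $v_j\ne v_{j+1}$. It is *elementary* if no customer is repeated. Let $\alpha_{ir}$ be the number of visits to $i$, let $\psi_{r,j}=\xi_{v_1}+\dots+\xi_{v_j}$ with $\psi_{r,0}=0$, and let $\psi_r=\psi_{r,k}$. The route is *feasible* if $\mathbb E[\psi_r]\le Q$. We denote the feasible q-routes by $\mathfrak R_q$ and the feasible elementary routes by $\mathfrak R_e$.

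The *exact cost* of $r$ is $c_r=C_D(r)+C_F(r)$. Here $C_D(r)$ is the travel cost of the walk, and

$$C_F(r)=\sum_{j=1}^k 2d_{0v_j}\sum_{u=1}^\infty\big[\mathbb P\{\psi_{r,j-1}\le uQ\}-\mathbb P\{\psi_{r,j}\le uQ\}\big] \tag{1}$$

is the expected cost of the detours to the depot. As in that paper, (1) also defines the cost when demands can be negative, as normal demands can.

Let $\kappa=\min_{i,j\in V_+}(d_{0i}+d_{0j}-d_{ij})$, where $i=j$ is allowed and $d_{ii}=0$. Every extra trip to the depot costs at least $\kappa\geq 0$.

**Definition 1.** An *admissible model* assigns to each instance with nonnegative demands a route set $\mathfrak R$ with $\mathfrak R_e\subseteq\mathfrak R\subseteq\mathfrak R_q$, and costs $\hat c_r$, such that

- (A1) $\hat c_r\ge C_D(r)$ for all $r\in\mathfrak R$;
- (A2) $C_D(r)+\kappa\,\mathbb P\{\psi_r>Q\}\le \hat c_r\le c_r$ for all $r\in\mathfrak R_e$.

The exact costs satisfy both conditions. So do costs that are exact on elementary routes and use any nonnegative recourse estimate elsewhere, such as those of Christiansen and Lysgaard [2007]. Optimal restocking also satisfies (A2): it is never worse than the policy in (1), and it needs an extra trip whenever $\psi_r>Q$.

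The *LP bound* of a model is

$$z=\min\Big\{\sum_{r\in\mathfrak R}\hat c_rx_r:\ \sum_{r\in\mathfrak R}\alpha_{ir}x_r=1\ \ \forall i\in V_+,\quad \sum_{r\in\mathfrak R}x_r=t,\quad x\ge0\Big\}, \tag{2}$$

with $z=\infty$ if (2) is infeasible. For a dual vector $\pi=(\pi_0,\dots,\pi_n)$, write

$$\pi(r)=\pi_0+\sum_{i\in V_+}\alpha_{ir}\pi_i,\qquad \bar\pi=t\pi_0+\sum_{i\in V_+}\pi_i .$$

The *pricing problem* is to minimize the reduced cost $\hat c_r-\pi(r)$ over $\mathfrak R$. Every feasible solution of (2) satisfies

$$\sum_r\hat c_rx_r=\bar\pi+\sum_r\big(\hat c_r-\pi(r)\big)x_r. \tag{3}$$

Our hardness results apply to the decision versions: whether some reduced cost is negative, and whether $z$ is at most a given threshold. By *strong* NP-hardness we mean that all input numbers, including probabilities and dual values, have numerators and denominators bounded by a polynomial in $n$. Each reduction has an inverse polynomial or larger gap in that setting, so exact real arithmetic plays no role.

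## 3 Complexities in pricing introduced by independent demands

For independent Poisson or normal demands, the load of an elementary route is described by one or two additive parameters. For general independent demands this is no longer so. The failure probability then contains terms that depend on pairs of customers, and these terms can be controlled individually.

As an example, suppose that a customer of *size* $a$ has demand $a$ with a small probability $\delta$, and demand $0$ otherwise. A vehicle of capacity $13$ makes four stops. At each stop it chooses one of two customers, with sizes

$$\{8,9\},\qquad\{4,5\},\qquad\{10,11\},\qquad\{2,3\}.$$

No customer causes a failure alone. Whatever the choices, the sizes at stops 1 and 3 together exceed $13$, as do those at stops 2 and 3. The sizes at stops 1 and 4, or 2 and 4, never do. Stops 1 and 2 exceed $13$ only if the larger customer is chosen at both, and the same holds for stops 3 and 4.

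The failure probability is therefore $(2+j)\delta^2+O(\delta^3)$, where $j$ counts how many of the last two events occur. Each of these two pairs of stops acts as a clause on two binary choices, and the other pairs contribute a constant. We will use many such clauses to encode a cut problem.

## 4 Complexity of pricing and of computing the LP bound

We first build instances in which the only competitive routes are elementary and represent binary choices. We use them for independent demands and for finite scenarios. The case of identically distributed demands has a separate construction.

### 4.1 Selection Instances

Take disjoint groups $L_i^+,L_i^-$ of *light* customers for $i=1,\dots,m$, with $|L_i^+|=|L_i^-|=n_i\ge1$. Put $N=\sum_i n_i$ and $X=2N+1$. For $y\in\{+,-\}^m$, let $L(y)=\bigcup_iL_i^{y_i}$. Suppose that every light demand is at least $1$. Let $U>B\ge0$ be integers such that $\xi(L(y))\le U$ always holds, for every $y$. Let $M\ge2X$ be an even integer.

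**Definition 2.** The *selection instance* for these data has $t=2$, $Q=3U+B$, and Manhattan distances between the following points.

- The depot is at $(M/2,-M/2)$.
- Two customers of *type I*, each with deterministic demand $2U$, are at $(0,0)$.
- Two customers of *type II*, each with deterministic demand $U$, are at $(X,X)$.
- With $o_i=2(n_1+\dots+n_{i-1})$, the $j$th customer of $L_i^+$ is at $(o_i+j,\ o_i+n_i+j)$, and the $j$th customer of $L_i^-$ is at $(o_i+n_i+j,\ o_i+j)$.

The points of each set $L(y)$ form a chain that increases in both coordinates. A *selection route* for $y$ visits a type I customer, then this chain in increasing order, and then a type II customer. We give the same name to its reverse.

Selection routes are elementary and have travel cost $\Lambda=2M+2X$. They are feasible exactly when $\mathbb E[\xi(L(y))]\le B$. Selection routes for $y$ and $-y$ can be chosen to cover each customer exactly once.

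**Lemma 1.** *A selection instance has the following properties.*

*(a) There is an explicit dual vector $\pi$ with $\bar\pi=2\Lambda$ such that $\pi(r)=\Lambda$ for every selection route, and $\pi(r)\le C_D(r)-1/Q$ for every other feasible q-route.*

*(b) Let $P_y=\mathbb P\{\xi(L(y))>B\}$. In every admissible model, a feasible selection route $r$ for $y$ satisfies*

$$(2M-4X)P_y\le\hat c_r-\Lambda\le 2MP_y .$$

*Proof.* The distance from the depot to a point $(a,b)\in[0,X]^2$ is $M-a+b$. The light customers occupy distinct points of $[1,X-1]^2$.

(a) Let a feasible q-route $r$ make $h_1$ visits to type I customers, $h_2$ to type II customers, and $\ell$ to light customers. Then $\ell\le Q$. Since $Q<4U$, we also have $2h_1+h_2\le3$. Hence $w(r)=5-4h_1-h_2$ is a nonnegative integer, and it is zero exactly when $h_1=h_2=1$. Define the integer

$$e(r)=C_D(r)-\Lambda+(\Lambda+1)w(r).$$

If $w(r)\ge1$, then $e(r)\ge1$. Suppose $w(r)=0$. Up to reversal, $r$ has three legs: from the depot to $(0,0)$, from there to $(X,X)$, and back to the depot. Their lengths are at least $M$, $2X$ and $M$, so $e(r)\ge0$.

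Suppose further that $e(r)=0$. A light customer at $(a,b)$ would make the first leg at least $M+2b$ long, or the third at least $M+2(X-a)$ long. So all light visits lie on the middle leg, and neither coordinate decreases along it. Consecutive customers are distinct, so this leg repeats no customer. It cannot meet both $L_i^+$ and $L_i^-$, because each point of $L_i^+$ lies strictly to the left of and above each point of $L_i^-$. Thus $\ell\le N$, with equality only for a selection route.

Now set

$$\pi(r)=\Lambda-(\Lambda+1)w(r)+(\ell-N)/Q.$$

This is the dual vector with value $4(\Lambda+1)$ on type I customers, $\Lambda+1$ on type II customers, $1/Q$ on light customers, and $\pi_0=\Lambda-5(\Lambda+1)-N/Q$. Summing gives $\bar\pi=2\Lambda$. Moreover,

$$C_D(r)-\pi(r)=e(r)-(\ell-N)/Q.$$

This is zero for a selection route. For any other route, either $e(r)\ge1$ and $\ell-N\le Q-1$, or $e(r)=0$ and $\ell\le N-1$. In both cases it is at least $1/Q$.

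(b) Before the last customer of $r$, the cumulative demand is at most $3U\le Q$. The total demand is $3U+\xi(L(y))\le2Q$. So there is at most one failure, it occurs at the last customer, and it has probability $P_y$. That customer is at distance $M$ from the depot, so $C_F(r)=2MP_y$. Also $\kappa\ge2(M-X)-2X$. The claim follows from (A2). $\square$

### 4.2 Independent Two-Point Demands

We reduce from MAX-CUT. Given a simple graph $H=(\{1,\dots,m\},F)$ and an integer $K$, this problem asks whether some $y\in\{+,-\}^m$ has $\operatorname{cut}(y)\ge K$, where $\operatorname{cut}(y)$ counts the edges whose ends have different signs. It is NP-complete [Garey et al., 1976]. We may assume that $H$ has no isolated vertex and that $1\le K\le|F|$.

**Theorem 1.** *Given $(H,K)$, one can construct in polynomial time a selection instance, a dual vector $\pi'$ and a rational $\omega>0$, all with polynomially bounded numerators and denominators. The light demands have the form $\xi_v=1+a_vI_v$, where $a_v$ is a positive integer and the indicators $I_v$ have a common mean $\delta$. The following holds in every admissible model, and for every joint distribution in which any three indicators are independent.*

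1. *If $H$ has a cut of size at least $K$, then some route has reduced cost at most $-\omega/4$, and (2) has an integer solution of cost at most $\bar\pi'-\omega/2$.*
2. *Otherwise, every route has reduced cost at least $\omega/4$, and $z\ge\bar\pi'+\omega/2$.*

*Proof.* Let $N=4|F|$. Number the pairs $(e,\tau)\in F\times\{+,-\}$ by $g=1,\dots,N/2$. If pair $g$ is $(\{i,j\},\tau)$ with $i<j$, create a *slot* $g$ owned by $i$ and a slot $-g$ owned by $j$, and put $\tau(g)=\tau(-g)=\tau$.

For each slot $g$ and each sign $s$, create a light customer $(g,s)$ in the group $L_i^s$, where $i$ owns $g$. Its size is

$$a_{g,s}=2N+2g+\mathbf 1[s=\tau(g)]\ \in[N,\,3N+1].$$

Each set $L(y)$ contains exactly one customer from each of the $N$ slots. Let $1/\delta$ be a prime between $16N^4$ and $32N^4$, and set

$$B=5N+1,\qquad U=4N^2,\qquad M=24N^3,\qquad\omega=2M\delta^2 .$$

Since $N\ge4$, we have $B<U$ and $\xi(L(y))\le N(3N+2)\le U$. So these data define a selection instance. Also $\mathbb E[\xi(L(y))]\le N+\delta N(3N+1)\le B$, so all selection routes are feasible.

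Call $v$ *active* if $I_v=1$. Then $\xi(L(y))>B$ exactly when the sizes of the active customers of $L(y)$ sum to more than $4N+1$. No single size exceeds $4N+1$. Call a pair of customers of $L(y)$ *critical* if their sizes sum to more than $4N+1$, and let $p(y)$ be the number of critical pairs.

**Claim 1:** $p(y)=N(N-1)/4-\operatorname{cut}(y)$.

*Proof:* The sizes chosen in distinct slots $g,g'$ sum to $4N+2(g+g')$ plus two terms in $\{0,1\}$. The pair is therefore always critical if $g+g'>0$, and never critical if $g+g'<0$. By symmetry, the number of unordered pairs with $g+g'>0$ is

$$\tfrac12\Big(\tbinom N2-\tfrac N2\Big)=\tfrac{N(N-2)}4 .$$

The slots $g,-g$ created for $(\{i,j\},\tau)$ give a critical pair exactly when $y_i=y_j=\tau$. So each uncut edge gives one more critical pair, and each cut edge gives none. There are $N/4-\operatorname{cut}(y)$ uncut edges. ■

**Claim 2:** Every selection route $r$ for $y$ satisfies $|\hat c_r-\Lambda-\omega p(y)|\le\omega/4$.

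*Proof:* Let $Y$ be the number of active customers of $L(y)$. Let $Z$ be the number of critical pairs with both members active, and let $J=\mathbf 1[\xi(L(y))>B]$. If $Y\le2$, then $J=Z$. If $Y\ge3$, then both $J$ and $Z$ lie between $0$ and $\binom Y2\le3\binom Y3$. Hence $|J-Z|\le3\binom Y3$ always. Taking expectations and using the independence of triples,

$$|P_y-\delta^2p(y)|\le3\tbinom N3\delta^3\le\delta^2/8 .$$

Thus $|2MP_y-\omega p(y)|\le\omega/8$. Since $X\le3N$ and $p(y)\le N^2/4$, we also have

$$4XP_y\le12N\delta^2\big(N^2/4+1/8\big)\le6N^3\delta^2=\omega/8.$$

The claim now follows from Lemma 1(b). ■

We can now prove the theorem. Take $\pi$ from Lemma 1(a), and obtain $\pi'$ by increasing $\pi_0$ by

$$\theta=\omega\big(N(N-1)/4-K+1/2\big).$$

Using $Q<16N^2$, we get

$$(\theta+\omega/4)\,Q\le\omega N^2Q\le768N^7\delta^2\le3/N<1.$$

By (A1) and Lemma 1(a), every route other than a selection route has reduced cost at least $1/Q-\theta\ge\omega/4$.

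By Claims 1 and 2, the reduced cost of a selection route for $y$ is within $\omega/4$ of $\omega\big(K-\tfrac12-\operatorname{cut}(y)\big)$. It is therefore at most $-\omega/4$ if $\operatorname{cut}(y)\ge K$, and at least $\omega/4$ otherwise.

If $\operatorname{cut}(y)\ge K$, then also $\operatorname{cut}(-y)\ge K$, and selection routes for $y$ and $-y$ form an integer solution. Both statements follow from (3) with $t=2$. $\square$

Taking the indicators to be fully independent gives our main result.

**Corollary 1.** *In every admissible model, pricing and computing the LP bound are strongly NP-hard for independent demands that take at most two positive integer values each. This holds with two vehicles and Manhattan distances in the plane.*

Statement 1 of Theorem 1 provides an integer solution. It is therefore also strongly NP-hard to compute any number between $z$ and the integer optimum, so adding valid inequalities to (2) does not avoid the difficulty.

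### 4.3 Finite Scenarios

Theorem 1 also applies to scenario lists whose demands are uncorrelated in a strong sense.

**Corollary 2.** *Fix $k\ge3$. In every admissible model, pricing and computing the LP bound are strongly NP-hard for demands given by a list of equally likely scenarios under which any $k$ demands are independent. This holds with two vehicles and Manhattan distances in the plane.*

*Proof.* We use the construction of Joffe [1974]. Label the $2N$ light customers in Theorem 1 by distinct elements of the field with $1/\delta$ elements. Create one scenario for each polynomial of degree less than $k$ over this field, and set $I_v=1$ when the polynomial vanishes at $v$. The values of a uniformly random such polynomial at any $k$ distinct points are independent and uniform. The number of scenarios is $\delta^{-k}\le(32N^4)^k$, so Theorem 1 applies. $\square$

We next consider a fixed number of scenarios. SETH states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. We use the following result of Abboud et al. [2022]. *Under SETH, for every $\varepsilon>0$ there is $\delta>0$ such that SUBSET SUM with $m$ items and target $T$ cannot be solved in time $O(T^{1-\varepsilon}2^{\delta m})$.*

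Part (a) below is a routine extension of the deterministic q-route recursion. Part (b) shows that its exponent is optimal, even if the model is changed.

**Theorem 2.** *Fix $S\ge1$. Consider instances with integer capacity and $S$ equally likely scenarios of nonnegative integer demands. Let $|I|$ be the binary length of the input.*

*(a) For $\mathfrak R_q$ with exact costs, pricing takes $O(n^2Q^S)$ arithmetic operations, and the LP bound can be computed in time $Q^S|I|^{O(1)}$.*

*(b) Assume SETH. For every admissible model and every $\varepsilon\in(0,1)$, neither pricing nor computing the LP bound is possible in time $Q^{S-\varepsilon}|I|^{O(1)}$. This holds with two vehicles and Manhattan distances in the plane.*

*Proof.* (a) A state consists of the last customer visited and the vector of cumulative demands in the $S$ scenarios. Feasibility means that the entries of this vector sum to at most $SQ$, so there are $O(nQ^S)$ states. Each visit increases the sum, so the state graph is acyclic.

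By (1), the reduced cost of an extension is determined by the state and the next customer, and takes $O(1)$ operations to compute. A shortest path computation therefore solves the pricing problem.

Pricing is the separation problem for the dual of (2), whose constraints have encoding length polynomial in $|I|$. The ellipsoid method computes $z$ with $|I|^{O(1)}$ pricing calls [Grötschel et al., 1988].

(b) Let $a_1,\dots,a_m\le T$ be positive integers forming a SUBSET SUM instance with target $T$. We use the standard device of splitting numbers into digits and guessing the carries.

Put $b=\lfloor T^{1/S}\rfloor+1$, and write $a_i=\sum_{j=1}^Sa_{ij}b^{j-1}$ with $0\le a_{ij}<b$. Call $\tau\in\{0,\dots,mb-1\}^S$ a *target vector* if $\sum_j\tau_jb^{j-1}=T$. Each entry is determined modulo $b$ by the preceding ones. So there are at most $m^S$ target vectors, and they can be listed in polynomial time. The instance has a solution exactly when, for some target vector $\tau$, there is a set $J\subseteq\{1,\dots,m\}$ with

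$$\sum_{i\in J}a_{ij}=\tau_j\qquad(j=1,\dots,S). \tag{4}$$

Fix $\tau$ and let $A_j=\sum_ia_{ij}<mb$. Build a selection instance with $N=m+1$ pairs of groups, each group having one customer. The demands in scenario $j$ are as follows.

| | $L_i^+$ | $L_i^-$ |
|---|---|---|
| $i\le m$ | $1+a_{ij}$ | $1$ |
| $i=m+1$ | $1+mb-\tau_j$ | $1+mb+\tau_j-A_j$ |

All these demands are at least $1$. Set $B=N+mb$, $U=2B$ and $M=4SX$. For $J(y)=\{i\le m:y_i=y_{m+1}\}$, in scenario $j$ we have

$$\xi(L(y))-B=\pm\Big(\sum_{i\in J(y)}a_{ij}-\tau_j\Big), \tag{5}$$

where the sign is $y_{m+1}$. In particular $\xi(L(y))\le U$, as required. The capacity is $Q=7B=O(mT^{1/S})$. Applying (5) to $y$ and $-y$ shows that the total demand of all customers is $2Q$ in every scenario.

Take $\pi$ from Lemma 1(a), and define a dual vector by

$$\pi'(r)=\pi(r)+S\big(\mathbb E[\psi_r]-Q\big)+\frac1{2Q}.$$

Then $\bar\pi'=2\Lambda+1/Q$. The middle term is nonpositive for every feasible route. Hence every route other than a selection route has reduced cost at least $1/(2Q)$. A feasible selection route for $y$ falls into one of three cases.

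- If $\psi_r>Q$ in some scenario, then Lemma 1(b) gives $\hat c_r-\Lambda\ge(2M-4X)/S\ge1$. The reduced cost is at least $1-1/(2Q)\ge1/(2Q)$.
- If $\psi_r\le Q$ in all scenarios, with strict inequality in one, then $S(\mathbb E[\psi_r]-Q)\le-1$. The reduced cost is again at least $1/(2Q)$.
- If $\psi_r=Q$ in all scenarios, then $\hat c_r=\Lambda$ and the reduced cost is $-1/(2Q)$. By (5), this happens exactly when $J(y)$ satisfies (4).

If (4) has a solution $J$, choose $y$ with $J(y)=J$. The selection routes for $y$ and $-y$ are feasible and have negative reduced cost, and they give $z\le2\Lambda$. If (4) has no solution, all reduced costs are positive, and (3) gives $z\ge2\Lambda+2/Q$.

An algorithm for either problem with the stated running time would thus solve SUBSET SUM in time

$$m^S\,(mT^{1/S})^{S-\varepsilon}\,(m\log 2T)^{O(1)}\le T^{1-\varepsilon/(2S)}\,m^{O(1)},$$

up to a constant factor. This contradicts the result of Abboud et al. $\square$

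### 4.4 Independent Identically Distributed Demands

Fix a distribution $\mathcal D$ with rational mean $\mu>0$ and variance $0<\sigma^2<\infty$. Let $\Phi^c$ be the upper tail function of the standard normal distribution. For a route $r$, write

$$\mathrm{RF}(r)=\sum_{u\ge1}\mathbb P\{\psi_r>uQ\}.$$

If all customers are at the same distance $d$ from the depot, then (1) telescopes to $C_F(r)=2d\,\mathrm{RF}(r)$.

As in Fukasawa and Gunter [2023], we reduce from a Hamiltonicity problem and use the fact that repeated visits increase the variance. We start from a gap problem, so that many visits must be repeated. We then choose the capacity so that these repetitions change the failure probability by a constant.

We use the following result of Papadimitriou and Yannakakis [1993] and Arora et al. [1998]; see Karpinski and Schmied [2012, Theorems 1 and 6] for an explicit version. *There is $\varepsilon_0\in(0,1)$ such that, given a TSP instance with distances in $\{1,2\}$ and an integer $L$, it is NP-hard to distinguish optimum at most $L$ from optimum at least $(1+\varepsilon_0)L$.*

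**Theorem 3.** *Let the demands be i.i.d. with distribution $\mathcal D$. Let $\mathfrak R_e\subseteq\mathfrak R\subseteq\mathfrak R_q$, and let every route have its exact cost. Then pricing and computing the LP bound are strongly NP-hard, even with one vehicle and metric costs. Moreover, there is $\gamma>0$, depending only on $\mathcal D$, such that approximating $z$ within a factor $1+\gamma/2$ is NP-hard.*

*Proof.* We may assume throughout that instances are larger than any fixed constant. The proof uses two probabilistic lemmas, which are proved afterwards.

**The graph.** Take a TSP instance as above with $n_0$ vertices. We may assume $n_0\le L\le2n_0$. To the graph of its edges of length $1$, add $L-n_0+1$ vertices adjacent to all other vertices. Call the result $G'$. It has $n=L+1$ vertices.

If there is a tour of length at most $L$, the original vertices split into at most $L-n_0+1$ paths. The added vertices join these into a Hamiltonian path of $G'$.

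Conversely, suppose the vertices of $G'$ can be partitioned into $j$ paths. Deleting the added vertices leaves at most $j+L-n_0+1$ paths, which give a tour of length at most $L+1+j$. With $\varepsilon=\varepsilon_0/8$, it is therefore NP-hard to distinguish two cases:

- **Yes:** $G'$ has a Hamiltonian path.
- **No:** every partition of the vertices of $G'$ into paths has at least $4\varepsilon n$ paths.

**The constants.** Let $\eta$ be the constant of Lemma 2, and put

$$f(b)=\frac\eta2\,\Phi^c\!\left(\frac{(b+1)\mu}{\sigma\sqrt{1+\varepsilon}}\right),\qquad g(b)=\Phi^c\!\left(\frac{b\mu}{\sigma}\right).$$

Since $\log\Phi^c(x)\sim-x^2/2$, as $b\to\infty$ we have $f(b)\to0$ and $f(b)/((b+1)g(b))\to\infty$. Fix a positive integer $b$ and a rational $\gamma$ such that

$$g(b)<\gamma,\qquad 2(b+1)\gamma\le f(b)\le\varepsilon/2. \tag{6}$$

**The instance.** The customers are the vertices of $G'$. Set $d_{0i}=n$. For distinct customers, set $d_{ij}=1$ if $ij$ is an edge of $G'$, and $d_{ij}=2$ otherwise. These costs are metric. Let $t=1$, $h=\lceil\sqrt n\rceil$ and $Q=\mu(n+bh)$.

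Suppose a route $r$ makes $\ell$ visits and $\nu$ steps between customers not adjacent in $G'$. It is feasible exactly when $\ell\le n+bh$, and

$$c_r=2n+\ell-1+\nu+2n\,\mathrm{RF}(r). \tag{7}$$

**Claim 1:** In the Yes case, an elementary route through all customers costs at most $3n-1+2\gamma n$.

*Proof:* Follow a Hamiltonian path, so that $\ell=n$ and $\nu=0$. By the central limit theorem, $\mathbb P\{\psi_r>Q\}\to g(b)$ as $n\to\infty$. By Chebyshev's inequality,

$$\sum_{u\ge2}\mathbb P\{\psi_r>uQ\}\le\sum_{u\ge2}\frac{\sigma^2n}{(u-1)^2\mu^2n^2}=O(1/n).$$

So $\mathrm{RF}(r)\le\gamma$ for large $n$, by (6). ■

**Claim 2:** In the No case, every feasible q-route satisfies

$$c_r\ge3n-1+4\gamma n+\Big(1+\frac{4\gamma n}h\Big)(\ell-n).$$

*Proof:* By (7), we must show that

$$\nu+2n\,\mathrm{RF}(r)\ge4\gamma n\,(\ell-n+h)/h.$$

This is immediate if $\ell<n-h$. Assume $\ell\ge n-h$. The right side is at most $4(b+1)\gamma n\le2nf(b)\le\varepsilon n$, so we may also assume $\nu\le\varepsilon n$.

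Let $r$ visit $n'$ distinct customers. Cut its sequence of customers at each non-edge, delete every visit to an already visited customer, and add each unvisited customer as a one-vertex path. This partitions the vertices of $G'$ into at most

$$1+\nu+(\ell-n')+(n-n')$$

paths. If $n'\ge(1-\varepsilon)n$, this number is at most $3\varepsilon n+bh+1<4\varepsilon n$, which is impossible. Hence $n'<(1-\varepsilon)n$. Lemma 3 then gives $\mathrm{RF}(r)\ge\mathbb P\{\psi_r>Q\}\ge f(b)$, which proves the claim. ■

Define a dual vector by

$$\pi(r)=3n-1+3\gamma n+\Big(1+\frac{4\gamma n}h\Big)(\ell-n),$$

so that $\bar\pi=3n-1+3\gamma n$. In the Yes case, some elementary route has reduced cost at most $-\gamma n$, and $z\le3n-1+2\gamma n$. In the No case, every reduced cost is at least $\gamma n$, and (3) gives $z\ge3n-1+4\gamma n$.

The ratio of the two bounds on $z$ exceeds $1+2\gamma/(3+2\gamma)\ge1+\gamma/2$. All input numbers have polynomially bounded numerators and denominators. $\square$

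It remains to prove the two lemmas. Let $Y_i=\xi_i-\mu$. For a real vector $a$, let $W_a=\sum_ia_iY_i$, and let $\|a\|$ be its Euclidean norm. The first lemma is a standard argument of Paley–Zygmund type.

**Lemma 2.** *There is $\eta>0$, depending only on $\mathcal D$, such that $\mathbb P\{W_a\ge\eta\|a\|\}\ge\eta$ for every vector $a$.*

*Proof.* Assume $a\ne0$. Let $Y_i'$ be independent copies of the $Y_i$, and let $\beta=\mathbb E|Y_1-Y_1'|>0$. Let $e_i$ be independent uniform signs, and put $R=\sum_ia_ie_i$.

We have $\mathbb E[R^2]=\|a\|^2$ and $\mathbb E[R^4]\le3\|a\|^4$. Hölder's inequality then gives $\mathbb E|R|\ge\|a\|/\sqrt3\ge\|a\|/2$. By symmetry, and by Jensen's inequality conditional on the signs,

$$2\,\mathbb E|W_a|\ge\mathbb E\Big|\sum_ia_i(Y_i-Y_i')\Big|=\mathbb E\Big|\sum_ia_ie_i|Y_i-Y_i'|\Big|\ge\beta\,\mathbb E|R|\ge\frac{\beta\|a\|}2 .$$

Since $W_a$ has mean zero, its positive part has expectation at least $\beta\|a\|/8$. By the Cauchy–Schwarz inequality,

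$$\frac{\beta\|a\|}8\le\frac{\beta\|a\|}{16}+\sigma\|a\|\ \mathbb P\Big\{W_a\ge\frac{\beta\|a\|}{16}\Big\}^{1/2}.$$

So $\eta=\min\{\beta/16,\ (\beta/(16\sigma))^2\}$ has the required property. $\square$

**Lemma 3.** *Fix $\varepsilon\in(0,1)$ and $b\ge1$, and let $h$, $Q$ and $f$ be as in the proof of Theorem 3. For all sufficiently large $n$, every q-route with at least $n-h$ visits and at most $(1-\varepsilon)n$ distinct customers satisfies $\mathbb P\{\psi_r>Q\}\ge f(b)$.*

*Proof.* Let $a_i=\alpha_{ir}$. Since $\sum_ia_i\ge n-h$, the event $W_a>\mu(b+1)h$ implies $\psi_r>Q$. Write $a=a'+a''$, where $a'$ keeps the entries that are at most $n^{1/4}$ and $a''$ keeps the others.

Suppose first that $\sum_ia_i''\ge n^{7/8}$. Then $\|a\|^2\ge n^{9/8}$, so $\eta\|a\|>\mu(b+1)h$ for large $n$. Lemma 2 gives probability at least $\eta\ge f(b)$.

Otherwise $\sum_ia_i'\ge n-h-n^{7/8}$. Since $1/(1-\varepsilon)>1+\varepsilon$, the Cauchy–Schwarz inequality gives, for large $n$,

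$$\|a'\|^2\ge\frac{(n-h-n^{7/8})^2}{(1-\varepsilon)n}\ge(1+\varepsilon)h^2 .$$

In particular $a_i'/\|a'\|\le n^{-1/4}$ for all $i$. For each $\rho>0$, the Lindeberg sum of $W_{a'}/(\sigma\|a'\|)$ is thus at most

$$\sigma^{-2}\,\mathbb E\big[Y_1^2\,\mathbf 1[\,|Y_1|>\rho\sigma n^{1/4}\,]\big],$$

which tends to zero and does not depend on $a'$. The Lindeberg central limit theorem therefore applies along every sequence of such vectors, and hence uniformly over them. For large $n$ we obtain

$$\mathbb P\{W_{a'}>\mu(b+1)h\}\ge\mathbb P\Big\{\frac{W_{a'}}{\sigma\|a'\|}>\frac{(b+1)\mu}{\sigma\sqrt{1+\varepsilon}}\Big\}\ge\frac12\,\Phi^c\!\left(\frac{(b+1)\mu}{\sigma\sqrt{1+\varepsilon}}\right).$$

The variable $W_{a''}$ is independent of $W_{a'}$, and it is nonnegative with probability at least $\eta$ by Lemma 2. Multiplying the two probabilities gives $f(b)$. $\square$

Fukasawa and Gunter [2023] state the pricing problem as (2SQ): minimize $c_r$ over $\mathfrak R_q$, with the dual values absorbed into edge costs of arbitrary sign. Our result carries over to this form.

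**Corollary 3.** *For every fixed $\mathcal D$ with positive rational mean and finite nonzero variance, (2SQ) with i.i.d. demands from $\mathcal D$ is strongly NP-hard. In particular, it is strongly NP-hard for independent normal demands with mean $1$ and variance $1$.*

*Proof.* In the proof of Theorem 3, every customer has the same dual value $\lambda=1+4\gamma n/h$. Subtract $\lambda$ from the cost of each edge between two customers. The depot edges, and hence the failure costs, are unchanged. The new cost of $r$ is $c_r-\lambda(\ell-1)$, which equals its reduced cost plus the constant $\pi_0+\lambda$. $\square$

If $\sigma=0$, the deterministic q-route recursion applies. So among fixed distributions with positive rational mean and finite variance, (2SQ) with i.i.d. demands is pseudo-polynomial only for constant demands, unless P = NP.

## 5 Conclusion

We have shown that independence alone does not make set-partitioning bounds for the CVRPSD tractable. For independent two-point demands, no admissible model has pseudo-polynomial pricing or a pseudo-polynomially computable LP bound, unless P = NP. The tractable models of Christiansen and Lysgaard [2007] thus depend on the special form of their distributions as well as on their treatment of repeated visits. If repeated visits are charged exactly, even a single fixed distribution with positive rational mean and finite nonzero variance makes both problems strongly NP-hard. For a fixed number of equally likely integer scenarios, each scenario costs a factor of $Q$ under SETH.

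Two questions remain. The sizes in Theorem 1 grow with the instance, and it would be interesting to know whether every admissible model stays hard when the random demands are bounded by a constant. It is also open whether Theorem 3 extends to distributions with finite mean and infinite variance.
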